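# An Elementary Proof of the Central Limit Theorem for Synchronized Fleming-Viot Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a synchronized Fleming-Viot particle system, $N$ copies of a killed Markov process run until $K$ of them are dead, and these are then restarted from the positions of the survivors. Cérou, Guyader and Rousset proved a central limit theorem for this system at a fixed time, when $K/N$ has a limit in $(0,1)$. Their assumptions are that killing times and martingale jump times are atomless, that the system does not explode, and that the relevant quantiles of the killing time are non-degenerate. We give a short proof of their theorem under the same assumptions. Starting from crude Monte Carlo, we switch on the branchings one at a time and show that each of them multiplies the limiting characteristic function by an explicit factor. Neither stochastic calculus nor a martingale limit theorem is needed.

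## 1 Introduction

Consider a Markov process $X=(X_t)_{t\ge0}$ with values in $F\cup\{\partial\}$. It starts in $F$ with law $\eta_0$, and the cemetery point $\partial\notin F$ is absorbing. Write
$$\tau_\partial:=\inf\{t\ge0: X_t=\partial\},\qquad p_t:=\mathbb P(\tau_\partial>t),$$
and fix a finite time $T>0$ with $p_T>0$. A *test function* is a bounded measurable function on $F\cup\{\partial\}$ that vanishes at $\partial$. The quantities to be estimated are
$$\gamma_t(\varphi):=\mathbb E[\varphi(X_t)],\qquad 0\le t\le T,$$
for test functions $\varphi$, and in particular $p_T=\gamma_T(\mathbf 1_F)$. When $p_T$ is small, few independent copies of $X$ reach time $T$. The following scheme from [7] replenishes the sample along the way.

**Definition 1.1 (Synchronized Fleming-Viot particle system).** Let $1\le K<N$. The particles $X^1_t,\dots,X^N_t$ obey the following rules.

- *Initialization.* Their starting points are independent with law $\eta_0$.
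- *Evolution and killing.* From their current positions, they move as independent copies of $X$ until $K$ of them are at $\partial$.
- *Branching.* At that instant, each dead particle moves to the position of a uniformly chosen survivor, the $K$ choices being independent. The evolution step then starts again.

Let $\tau_1<\tau_2<\cdots$ be the branching times, let $\tau_0:=0$, and let $\mathcal B_t$ be the number of branchings in $[0,t]$. The estimators of $\gamma_t$ and $p_t$ are
$$\gamma_t^N:=\theta_N^{\mathcal B_t}\,\frac1N\sum_{n=1}^N\delta_{X^n_t},\qquad p_t^N:=\gamma_t^N(\mathbf 1_F),\qquad\text{where }\theta_N:=1-\frac KN .$$
We are concerned with the regime in which $K=K_N$ satisfies
$$\theta_N\xrightarrow[N\to\infty]{}\theta\in(0,1).\tag{1.1}$$

The case $K=1$ is the classical system of Burdzy, Hołyst, Ingerman and March [3]; see [11] for its consistency and [5] for its asymptotic normality. In the regime (1.1), the central limit theorem (CLT) for $\gamma_T^N(\varphi)$ is the main result of Cérou, Guyader and Rousset [7, Theorem 2.3]. Their proof, the only one we know of, decomposes the error into $2N$ orthogonal continuous-time martingales and analyzes their quadratic variations. Because the jumps at branching times do not vanish in the limit, it then stretches time at each branching in order to apply a functional martingale CLT.

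Our purpose is to prove the same theorem by elementary means. We compare the system that is allowed at most $j$ branchings with the one that is allowed at most $j-1$. Given the past just before the $j$-th branching, both estimators are averages of independent bounded variables, and they have the same mean. Their characteristic functions therefore differ, asymptotically, only through the difference of two explicit variances. Finitely many such comparisons lead from crude Monte Carlo to $\gamma_T^N$.

Several ingredients come from earlier work. Changing one component at a time is the idea of Lindeberg's method [10]. Induction on conditional characteristic functions is standard for discrete-time Sequential Monte Carlo [8, 1], where one advances the time index, whereas here the final time stays fixed. Estimators indexed by the number of iterations, and conditional independence at a random level, are used in [2] to prove that Adaptive Multilevel Splitting is unbiased. From [7] we keep the derivation of the limits of the branching times from an $\mathbb L^2$-estimate, and the idea of enclosing $\tau_j$ between deterministic times to exploit the continuity of the function (2.1) below. No result of these papers is used without proof.

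For related CLTs, see [9] on adaptive resampling times in discrete time, [6] on splitting with Markov chain Monte Carlo moves, and [4] on the link between Fleming-Viot systems and rare event simulation.

Section 2 states the assumptions and results, and Section 3 contains the proof. Section 4 recalls a standard estimate and records a non-asymptotic bound that follows from the same computation.

## 2 Main result

### 2.1 Assumptions

The setting is that of [7]. The set $F$ is a measurable subset of a Polish space. Under its law $\mathbb P_x$ from any starting point $x$, the process $X$ is càdlàg and time-homogeneous Markov. We only use the Markov property at deterministic times. For a test function $f$, put $Q^tf(x):=\mathbb E_x[f(X_t)]$. This is again a test function, and it is jointly measurable in $(t,x)$ because paths are right-continuous.

**Assumption (A).**

(i) For all $x\in F$ and $t\in[0,\infty)$, $\mathbb P_x(\tau_\partial=t)=0$.

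(ii) There is a space $\mathcal D$ of test functions, containing $\mathbf 1_F$, with the following property. For $\varphi\in\mathcal D$ and $x\in F$, the càdlàg martingale $t\mapsto Q^{T-t}\varphi(X_t)$ has $\mathbb P_x$-probability zero of jumping at any given time.

The property in (ii) is stable under linear combinations, so we take $\mathcal D$ to be a vector space. Its closure for $\|\cdot\|_\infty$ is denoted $\overline{\mathcal D}$.

**Assumption (B).** Almost surely, $\mathcal B_T<\infty$.

By (A)(i), the non-increasing function $t\mapsto p_t$ is continuous. Let $J:=\lfloor\log p_T/\log\theta\rfloor$, which is called $j_{\max}$ in [7]. The last assumption collects the conditions that [7] imposes on the quantiles.

**Assumption (C).** The ratio $\log p_T/\log\theta$ is not an integer, and for $1\le j\le J$ the equation $p_t=\theta^j$ has a unique solution $t_j$.

Thus $\theta^{J+1}<p_T<\theta^J$ and $t_0:=0<t_1<\dots<t_J<T$. We set
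$$\eta_{t_j}:=\mathcal L(X_{t_j}\mid\tau_\partial>t_j),\qquad \eta_T:=\mathcal L(X_T\mid\tau_\partial>t_J).$$
These are probability measures on $F\cup\{\partial\}$. On test functions, $\eta_{t_j}=\theta^{-j}\gamma_{t_j}$ and $\eta_T=\theta^{-J}\gamma_T$.

### 2.2 Main result

The first statement, which is [7, Proposition 2.2], locates the branching times.

**Proposition 2.1.** *Assume (A)(i), (B), (C) and (1.1). Then $\tau_j\to t_j$ in probability for $1\le j\le J$, and $\mathbb P(\tau_{J+1}\le T)\to0$.*

For a probability measure $\mu$, write $\mathbb V_\mu(f):=\mu(f^2)-\mu(f)^2$. With a test function $\varphi$ we associate
$$v_\varphi(t):=\gamma_t\big((Q^{T-t}\varphi)^2\big),\qquad 0\le t\le T.\tag{2.1}$$

**Theorem 2.2.** *Assume (A)(i), (B), (C) and (1.1). Let $\varphi$ be a test function such that $v_\varphi$ is continuous at $t_1,\dots,t_J$. Then*
$$\sqrt N\big(\gamma_T^N(\varphi)-\gamma_T(\varphi)\big)\xrightarrow[N\to\infty]{d}\mathcal N\big(0,\sigma_T^2(\varphi)\big),$$
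*where*
$$\sigma_T^2(\varphi):=\theta^{2J}\,\mathbb V_{\eta_T}(\varphi)+J\Big(\frac1\theta-1\Big)\theta^{2J}\eta_T(\varphi)^2+\sum_{j=1}^J\big(\theta^{2j-1}-\theta^{2j+1}\big)\,\mathbb V_{\eta_{t_j}}\big(Q^{T-t_j}\varphi\big).$$
*If (A)(ii) also holds, then every $\varphi\in\overline{\mathcal D}$ satisfies the continuity condition.*

By its last sentence, Theorem 2.2 contains [7, Theorem 2.3].

As in [7], the conditional law of $X_T$ is handled by centering. For $\varphi\in\overline{\mathcal D}$, let $\bar\varphi:=\varphi-\gamma_T(\varphi)\mathbf 1_F/p_T\in\overline{\mathcal D}$. Then $\gamma_T(\bar\varphi)=0$ and
$$\frac{\gamma_T^N(\varphi)}{p_T^N}-\frac{\gamma_T(\varphi)}{p_T}=\frac{\gamma^N_T(\bar\varphi)}{p_T^N},$$
so Slutsky's lemma gives the following.

**Corollary 2.3.** *Assume (A), (B), (C) and (1.1). Then $\sqrt N(p_T^N-p_T)\to\mathcal N(0,\sigma_T^2(\mathbf 1_F))$ in distribution and, for $\varphi\in\overline{\mathcal D}$,*
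$$\sqrt N\Big(\frac{\gamma_T^N(\varphi)}{p_T^N}-\frac{\gamma_T(\varphi)}{p_T}\Big)\xrightarrow[N\to\infty]{d}\mathcal N\big(0,\sigma_T^2(\bar\varphi)/p_T^2\big).$$

**Remark 2.4.** By Jensen's inequality, $v_\varphi$ is non-decreasing, so it has at most countably many discontinuities. Likewise, $t\mapsto p_t$ takes at most countably many values more than once. Hence, if (A)(i) holds and $0<p_T<1$, then for any given test function both (C) and the continuity condition hold for all $\theta$ outside a countable set.

## 3 Proof

### 3.1 Overview

We introduce estimators $\gamma^{N,j}$ that use at most $j$ branchings. The first one, $\gamma^{N,0}$, is crude Monte Carlo, while $\gamma_T^{N,J}=\gamma_T^N$ with probability tending to one.

The key computation is Lemma 3.2: allowing one more branching preserves the conditional mean and changes the conditional variance by an explicit amount $D_j/N$. The boundedness of $D_j$ gives an $\mathbb L^2$-estimate and Proposition 2.1. These imply that $D_j$ converges to a constant, and the CLT follows by induction on $j$.

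Assumption (A)(i) is in force throughout this section.

### 3.2 Truncated particle systems

We construct processes $X^j=(X^{j,1},\dots,X^{j,N})$, $j\ge0$, on one probability space. Let $X^0$ consist of $N$ independent copies of $X$. Given $X^{j-1}$ and $\tau_{j-1}$, let $\tau_j$ be the first time after $\tau_{j-1}$ at which at least $K$ coordinates of $X^{j-1}$ equal $\partial$. If there is no such time, put $\tau_j:=\infty$ and $X^j:=X^{j-1}$. Otherwise:

- on $[0,\tau_j)$, $X^j$ coincides with $X^{j-1}$;
- $X^j_{\tau_j}$ is obtained from $X^{j-1}_{\tau_j}$ by the branching rule;
- from these positions, the $N$ particles follow new independent trajectories of $X$, with no further branching.

Independent atomless killing times cannot share a finite value. So, almost surely, exactly $K$ particles are dead at a finite $\tau_j$, and the branching rule applies. The system of Definition 1.1 is the process equal to $X^j$ on $[0,\tau_{j+1})$ for every $j$.

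Define
$$\gamma_t^{N,j}:=\theta_N^{\mathcal B_t\wedge j}\,\frac1N\sum_{n=1}^N\delta_{X_t^{j,n}} .$$
These measures have mass at most one, and
$$\gamma_t^{N,j}=\gamma_t^{N,j-1}=\gamma_t^N\quad\text{on }\{\tau_j>t\}.\tag{3.1}$$

The histories just before and just after the $j$-th branching are
$$\mathcal F_j^-:=\sigma\big(\tau_1,\dots,\tau_j,(X^{j-1}_{t\wedge\tau_j})_{t\ge0}\big),\qquad \mathcal F_j:=\sigma\big(\tau_1,\dots,\tau_j,(X^{j}_{t\wedge\tau_j})_{t\ge0}\big).$$
Note that $\mathcal F_{j-1}\subset\mathcal F_j^-$.

**Lemma 3.1.** *On $\{\tau_j<\infty\}$ and given $\mathcal F_j^-$, the processes $(X^{j-1,n}_{\tau_j+s})_{s\ge0}$, $1\le n\le N$, are independent copies of $X$ started from the points $X^{j-1,n}_{\tau_j}$.*

*Proof.* Condition on $\mathcal F_{j-1}$ and take $\tau_{j-1}$ as the origin of time. We are left with independent copies $Y^1,\dots,Y^N$ of $X$, started from fixed points of $F$. For a set $I$ of $K$ indices, let $\zeta_I$ be the largest killing time among the $Y^n$, $n\in I$. Let $\mathcal H_I$ be generated by $\zeta_I$ and the $N$ trajectories stopped at $\zeta_I$. This σ-field contains the whole trajectories indexed by $I$, since they stay at $\partial$ after $\zeta_I$.

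Given $(Y^n)_{n\in I}$, the time $\zeta_I$ is a constant and the other $Y^n$ are still independent copies of $X$. The Markov property at this constant time proves the assertion with $(\zeta_I,\mathcal H_I)$ in place of $(\tau_j,\mathcal F_j^-)$.

Now let $A_I$ be the event that $\zeta_I<\infty$ and $Y^n_{\zeta_I}\ne\partial$ for all $n\notin I$. Equivalently, $\tau_j<\infty$ and $I$ is the set of dead particles at $\tau_j$. Hence $A_I$ belongs to both $\mathcal H_I$ and $\mathcal F_j^-$. On $A_I$ we have $\zeta_I=\tau_j$, so the two σ-fields have the same trace on $A_I$, and the conditional laws agree there. The events $A_I$ partition $\{\tau_j<\infty\}$ up to a null set. ∎

### 3.3 Adding one branching

On $\{\tau_j<\infty\}$, let $\mathrm{Alive}_j$ be the set of the $N-K$ survivors at $\tau_j$, and put
$$\mu_j:=\frac1{N-K}\sum_{n\in\mathrm{Alive}_j}\delta_{X^{j-1,n}_{\tau_j}},\qquad m_j:=\theta_N^j\,\mu_j=\frac{\theta_N^{j-1}}N\sum_{n\in\mathrm{Alive}_j}\delta_{X^{j-1,n}_{\tau_j}} .$$

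**Lemma 3.2.** *Let $j\ge1$, $t\in[0,T]$, and let $f$ be a test function. On $\{\tau_j\le t\}$, put $h:=Q^{t-\tau_j}f$ and $g:=Q^{t-\tau_j}(f^2)$. On this event, and given $\mathcal F_j^-$:*

*(i) each of $\gamma_t^{N,j-1}(f)$ and $\gamma_t^{N,j}(f)$ is the average of $N$ independent variables bounded by $\|f\|_\infty$;*

*(ii) both have mean $m_j(h)$;*

*(iii) the difference $D_j:=N\,\mathbb V\big(\gamma_t^{N,j}(f)\mid\mathcal F_j^-\big)-N\,\mathbb V\big(\gamma_t^{N,j-1}(f)\mid\mathcal F_j^-\big)$ satisfies $|D_j|\le\|f\|_\infty^2$ and*
$$D_j=(\theta_N^j-\theta_N^{j-1})\,m_j(g)+(\theta_N^{j-1}-\theta_N^{j+1})\,m_j(h^2)-(1-\theta_N)\,m_j(h)^2.\tag{3.2}$$

*Proof.* The two estimators are the averages over $n$ of $\theta_N^{j-1}f(X_t^{j-1,n})$ and of $\theta_N^jf(X_t^{j,n})$. The first family is conditionally independent by Lemma 3.1. So is the second, because each dead particle chooses its parent independently and all particles then move independently. This proves (i).

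In either system, for a survivor located at $x$ at time $\tau_j$, the value of $f$ at time $t$ has mean $h(x)$ and variance $g(x)-h(x)^2$. A dead particle contributes $0$ in $X^{j-1}$. In $X^j$ it restarts with law $\mu_j$, which gives mean $\mu_j(h)$ and variance $\mu_j(g)-\mu_j(h)^2$.

The proportion of survivors is $\theta_N$. The two conditional means are therefore
$$\theta_N^{j-1}\cdot\theta_N\,\mu_j(h)\qquad\text{and}\qquad\theta_N^j\big[\theta_N\,\mu_j(h)+(1-\theta_N)\mu_j(h)\big],$$
and both equal $m_j(h)$. The two conditional variances, multiplied by $N$, are
$$\theta_N^{2j-1}\mu_j(g-h^2)\qquad\text{and}\qquad\theta_N^{2j}\Big[\theta_N\,\mu_j(g-h^2)+(1-\theta_N)\big(\mu_j(g)-\mu_j(h)^2\big)\Big].$$
Both lie in $[0,\|f\|_\infty^2]$, and subtracting the first from the second gives (3.2). ∎

### 3.4 $\mathbb L^2$-estimate

**Proposition 3.3.** *For $j\ge0$, $t\in[0,T]$ and any test function $f$,*
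$$\mathbb E\big[\gamma_t^{N,j}(f)\big]=\gamma_t(f),\qquad \mathbb V\big(\gamma_t^{N,j}(f)\big)\le\frac{(j+1)\|f\|_\infty^2}N.\tag{3.3}$$
*Moreover, for $j\ge1$,*
$$\mathbb E\Big[\big(m_j(Q^{t-\tau_j}f)-\gamma_t(f)\big)^2\,\mathbf 1_{\tau_j\le t}\Big]\le\frac{j\,\|f\|_\infty^2}N.\tag{3.4}$$

*Proof.* For $j=0$, (3.3) concerns an i.i.d. average. By (3.1) and Lemma 3.2, $\gamma_t^{N,j}(f)$ and $\gamma_t^{N,j-1}(f)$ have the same conditional mean given $\mathcal F_j^-$. They thus have the same expectation, and the law of total variance gives
$$N\,\mathbb V\big(\gamma_t^{N,j}(f)\big)=N\,\mathbb V\big(\gamma_t^{N,j-1}(f)\big)+\mathbb E[D_j\mathbf 1_{\tau_j\le t}].\tag{3.5}$$
So (3.3) follows by induction. On $\{\tau_j\le t\}$ we have $m_j(Q^{t-\tau_j}f)=\mathbb E[\gamma_t^{N,j-1}(f)\mid\mathcal F_j^-]$, and (3.4) follows by Jensen's inequality. ∎

**Proof of Proposition 2.1.** If $t\ge\tau_j$, at least $K$ coordinates of $X_t^{j-1}$ are dead, so $\gamma_t^{N,j-1}(\mathbf 1_F)\le\theta_N^j$. If $t<\tau_j$, fewer than $K$ are dead, so $\gamma_t^{N,j-1}(\mathbf 1_F)>\theta_N^{\mathcal B_t+1}\ge\theta_N^j$. Hence
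$$\{\tau_j\le t\}=\big\{\gamma_t^{N,j-1}(\mathbf 1_F)\le\theta_N^j\big\}.$$
By (3.3) and (1.1), the probability of this event tends to $0$ if $p_t>\theta^j$ and to $1$ if $p_t<\theta^j$. For $j\le J$, Assumption (C) says that these cases are $t<t_j$ and $t>t_j$ respectively. For $j=J+1$, take $t=T$. ∎

### 3.5 Convergence at branching times

We now fix $\varphi$ as in Theorem 2.2 and write $h_t:=Q^{T-t}\varphi$ and $v(t):=v_\varphi(t)=\gamma_t(h_t^2)$. The next lemma identifies the limits of the three terms in (3.2). They are defined on $\{\tau_j\le T\}$, whose probability tends to one for $j\le J$.

**Lemma 3.4.** *Under the hypotheses of Theorem 2.2, for $1\le j\le J$, in probability,*
$$m_j(h_{\tau_j})\to\gamma_T(\varphi),\qquad m_j\big(Q^{T-\tau_j}(\varphi^2)\big)\to\gamma_T(\varphi^2),\qquad m_j(h_{\tau_j}^2)\to v(t_j).$$

*Proof.* The first two limits follow from (3.4) with $t=T$ and $f=\varphi$ or $f=\varphi^2$.

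For the third, fix $t_{j-1}<s<t_j<u<T$ and let
$$A:=\{\tau_{j-1}\le s\le\tau_j\le u\}\in\mathcal F_j^- .$$
By Proposition 2.1, $\mathbb P(A)\to1$. On $A$, define $R$ by
$$m_j(h_{\tau_j}^2)=m_j\big(Q^{u-\tau_j}(h_u^2)\big)-R.\tag{3.6}$$
The first term on the right tends to $v(u)$, by (3.4) with $t=u$ and $f=h_u^2$. It remains to control $R$.

Put $L_t^n:=h_t(X_t^{j-1,n})$ and $w:=\theta_N^{j-1}/N$. Since $Q^{u-\tau_j}h_u=h_{\tau_j}$, Lemma 3.1 shows that, on $A$,
$$0\le R=w\sum_{n=1}^N\mathbb V(L_u^n\mid\mathcal F_j^-)\le w\sum_{n=1}^N\mathbb E\big[(L_u^n-L_s^n)^2\mid\mathcal F_j^-\big].$$
The last inequality holds because $L_s^n\mathbf 1_A$ is $\mathcal F_j^-$-measurable.

After $\tau_{j-1}$, and given $\mathcal F_{j-1}$, each $X^{j-1,n}$ is a copy of $X$. On $\{\tau_{j-1}\le s\}$, the Markov property at time $s$ and the identity $Q^{u-s}h_u=h_s$ therefore give
$$\mathbb E[L_u^nL_s^n\mid\mathcal F_{j-1}]=\mathbb E[(L_s^n)^2\mid\mathcal F_{j-1}].$$
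Consequently,
$$\mathbb E[R\,\mathbf 1_A]\le w\sum_{n=1}^N\mathbb E\big[(L_u^n-L_s^n)^2\mathbf 1_{\tau_{j-1}\le s}\big]=\mathbb E\Big[\big(\gamma_u^{N,j-1}(h_u^2)-\gamma_s^{N,j-1}(h_s^2)\big)\mathbf 1_{\tau_{j-1}\le s}\Big].$$
The right-hand side tends to $v(u)-v(s)$, by (3.3) and because $\mathbb P(\tau_{j-1}\le s)\to1$. All terms in (3.6) are bounded by $\|\varphi\|_\infty^2$, so
$$\limsup_{N\to\infty}\mathbb E\Big[\big|m_j(h_{\tau_j}^2)-v(t_j)\big|\,\mathbf 1_{\tau_j\le T}\Big]\le|v(u)-v(t_j)|+v(u)-v(s).$$
Let $s\uparrow t_j$ and $u\downarrow t_j$, and use the continuity of $v$ at $t_j$. ∎

### 3.6 Proof of the main result

**Asymptotic normality.** Take $t=T$ and $f=\varphi$ in Lemma 3.2. By Lemma 3.4, for $1\le j\le J$, $D_j$ converges in probability to the constant
$$d_j:=(\theta^j-\theta^{j-1})\gamma_T(\varphi^2)+(\theta^{j-1}-\theta^{j+1})v(t_j)-(1-\theta)\gamma_T(\varphi)^2,$$
which may have either sign. Fix $\lambda\in\mathbb R$ and set
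$$Z_j:=\sqrt N\big(\gamma_T^{N,j}(\varphi)-\gamma_T(\varphi)\big),\qquad c_j:=e^{-\lambda^2d_j/2}.$$

On $\{\tau_j\le T\}$ and given $\mathcal F_j^-$, Lemma 3.2 says that $Z_{j-1}$ and $Z_j$ have a common mean $W$, and variances $a\ge0$ and $a+D_j$ respectively. The usual Taylor expansion for sums of independent bounded variables (Lemma 4.1) gives
$$\begin{aligned}
\mathbb E[e^{i\lambda Z_{j-1}}\mid\mathcal F_j^-]&=e^{i\lambda W-\lambda^2a/2}+O(N^{-1/2}),\\
\mathbb E[e^{i\lambda Z_j}\mid\mathcal F_j^-]&=e^{i\lambda W-\lambda^2a/2}\,e^{-\lambda^2D_j/2}+O(N^{-1/2}),
\end{aligned}$$
with deterministic constants that depend only on $\lambda$ and $\|\varphi\|_\infty$. The factor $e^{i\lambda W-\lambda^2a/2}$ is common to both lines, and we only need to know that its modulus is at most one. Subtracting $c_j$ times the first line from the second and integrating, we obtain
$$\big|\mathbb E[e^{i\lambda Z_j}]-c_j\,\mathbb E[e^{i\lambda Z_{j-1}}]\big|\le\mathbb E\Big[\big|e^{-\lambda^2D_j/2}-c_j\big|\,\mathbf 1_{\tau_j\le T}\Big]+(1+c_j)\,\mathbb P(\tau_j>T)+O(N^{-1/2}).$$
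The right-hand side tends to zero by bounded convergence and Proposition 2.1.

The ordinary CLT applies to $Z_0$, with variance $d_0:=\gamma_T(\varphi^2)-\gamma_T(\varphi)^2$. By induction on $j$,
$$\mathbb E[e^{i\lambda Z_J}]\xrightarrow[N\to\infty]{}\exp\Big(-\frac{\lambda^2}2\sum_{j=0}^Jd_j\Big).$$
By (3.1), $\sqrt N(\gamma_T^N(\varphi)-\gamma_T(\varphi))=Z_J$ on $\{\tau_{J+1}>T\}$, and this event has probability tending to one. Lévy's continuity theorem now gives the CLT, with variance $\sum_{j=0}^Jd_j$.

**The variance.** Since $\gamma_{t_j}(h_{t_j})=\gamma_T(\varphi)$, we have
$$\mathbb V_{\eta_{t_j}}(h_{t_j})=\theta^{-j}v(t_j)-\theta^{-2j}\gamma_T(\varphi)^2.$$
Hence, for $1\le j\le J$,
$$d_j=(\theta^j-\theta^{j-1})\gamma_T(\varphi^2)+\Big(\frac1\theta-1\Big)\gamma_T(\varphi)^2+(\theta^{2j-1}-\theta^{2j+1})\,\mathbb V_{\eta_{t_j}}(h_{t_j}).$$
The first terms telescope. Together with $d_0$, they sum to
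$$\theta^J\gamma_T(\varphi^2)-\gamma_T(\varphi)^2=\theta^{2J}\,\mathbb V_{\eta_T}(\varphi).$$
As $\gamma_T(\varphi)=\theta^J\eta_T(\varphi)$, we conclude that $\sum_{j=0}^Jd_j=\sigma_T^2(\varphi)$.

**Functions in $\overline{\mathcal D}$.** Assume (A)(ii). For $\varphi\in\mathcal D$, the bounded martingale $M_t:=Q^{T-t}\varphi(X_t)$ is almost surely continuous at any given time. By dominated convergence, $v_\varphi(t)=\mathbb E[M_t^2]$ is continuous on $[0,T]$, as observed in [7, Lemma 3.13]. Finally, for any test functions $\varphi$ and $\psi$,
$$\sup_{t\le T}|v_\varphi(t)-v_\psi(t)|\le\|\varphi+\psi\|_\infty\|\varphi-\psi\|_\infty,$$
so $v_\varphi$ is also continuous for $\varphi\in\overline{\mathcal D}$. This completes the proof of Theorem 2.2. ∎

## 4 Supplementary material

### 4.1 Averages of independent bounded variables

For completeness, here is the textbook estimate used in Section 3.6.

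**Lemma 4.1.** *Let $S$ be the average of independent real variables $\xi_1,\dots,\xi_N$ with $|\xi_n|\le b$, and let $\lambda\in\mathbb R$. There is a constant $C$, depending only on $\lambda$ and $b$, such that*
$$\Big|\mathbb E\big[e^{i\lambda\sqrt N(S-\mathbb E[S])}\big]-e^{-\lambda^2N\mathbb V(S)/2}\Big|\le\frac C{\sqrt N}.$$

*Proof.* The two terms are the products over $n$ of
$$\alpha_n:=\mathbb E\big[e^{i\lambda(\xi_n-\mathbb E[\xi_n])/\sqrt N}\big]\qquad\text{and}\qquad\beta_n:=e^{-\lambda^2\mathbb V(\xi_n)/(2N)}.$$
By Taylor's formula, both equal $1-\lambda^2\mathbb V(\xi_n)/(2N)+O(N^{-3/2})$, with constants depending only on $\lambda$ and $b$. Both have modulus at most one, so $|\prod_n\alpha_n-\prod_n\beta_n|\le\sum_n|\alpha_n-\beta_n|$. ∎

### 4.2 A non-asymptotic variance bound

The following consequence of Lemma 3.2 is not needed for the CLT. It sharpens the bound $4\|f\|_\infty^2/N$ obtained for $f\in\mathcal D$ in [7, Proposition 3.11].

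**Proposition 4.2.** *Assume (A)(i) and (B), with any $1\le K<N$. For every test function $f$,*
$$\mathbb E\Big[\big(\gamma_T^N(f)-\gamma_T(f)\big)^2\Big]\le\frac{(1+\theta_N)\,\gamma_T(f^2)-\gamma_T(f)^2}N .$$

*Proof.* Take $t=T$ in Lemma 3.2. Since $h^2\le g$, formula (3.2) gives $D_j\le(1-\theta_N)\theta_N^j\,m_j(g)$. By Lemma 3.2(ii) and (3.3), both applied to $f^2$,
$$\mathbb E[m_j(g)\mathbf 1_{\tau_j\le T}]=\mathbb E\big[\gamma_T^{N,j}(f^2)\mathbf 1_{\tau_j\le T}\big]\le\gamma_T(f^2).$$
Summing (3.5) and using $\sum_{j\ge1}(1-\theta_N)\theta_N^j=\theta_N$, we obtain the stated bound for every $\gamma_T^{N,j}(f)$. By (B) and (3.1), almost surely $\gamma_T^{N,j}=\gamma_T^N$ for all large $j$. Bounded convergence concludes the proof. ∎

## References

[1] A. Beskos, A. Jasra, N. Kantas and A. Thiery. On the convergence of adaptive sequential Monte Carlo methods. *Ann. Appl. Probab.*, 26(2):1111–1146, 2016.

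[2] C.-E. Bréhier, M. Gazeau, L. Goudenège, T. Lelièvre and M. Rousset. Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Ann. Appl. Probab.*, 26(6):3559–3601, 2016.

[3] K. Burdzy, R. Hołyst, D. Ingerman and P. March. Configurational transition in a Fleming-Viot-type model and probabilistic interpretation of Laplacian eigenfunctions. *J. Phys. A*, 29:2633–2642, 1996.

[4] F. Cérou, B. Delyon, A. Guyader and M. Rousset. On the asymptotic normality of adaptive multilevel splitting. *SIAM/ASA J. Uncertain. Quantif.*, 7(1):1–30, 2019.

[5] F. Cérou, B. Delyon, A. Guyader and M. Rousset. A central limit theorem for Fleming-Viot particle systems. *Ann. Inst. H. Poincaré Probab. Statist.*, 56(1):637–666, 2020.

[6] F. Cérou and A. Guyader. Fluctuation analysis of adaptive multilevel splitting. *Ann. Appl. Probab.*, 26(6):3319–3380, 2016.

[7] F. Cérou, A. Guyader and M. Rousset. On synchronized Fleming-Viot particle systems. *Theory Probab. Math. Statist.*, 102:45–71, 2020. Statement numbers refer to arXiv:1911.05366.

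[8] N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.*, 32(6):2385–2411, 2004.

[9] P. Del Moral, A. Doucet and A. Jasra. On adaptive resampling strategies for sequential Monte Carlo methods. *Bernoulli*, 18(1):252–278, 2012.

[10] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15:211–225, 1922.

[11] D. Villemonais. General approximation method for the distribution of Markov processes conditioned not to be killed. *ESAIM Probab. Stat.*, 18:441–467, 2014.
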